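# THE FALSE-SELECTION RATE OF THE LASSO: TWO COUNTEREXAMPLES AND A SHORT PROOF UNDER CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahn, Shin, and Zheng (2024) state a formula for the exponential rate at which the probability of false selection decays when stochastic systems are sampled statically and ranked by their LASSO fits. They allow any compact parameter set and any light-tailed noise. We show that the statement is false in this generality, by two examples that work for every regularization parameter. We then give a short proof of the formula under corrected hypotheses. The upper bound on the probability needs no new assumption. The full formula holds for every regularization parameter if the parameter set is a finite union of polytopes or an $\ell_r$-ball centered at the origin, and the noise has no atom at an endpoint of its support. For the same parameter sets and arbitrary light-tailed noise, it holds for almost every vector of expected payoffs. Other compact sets are covered under a local condition.

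## 1 INTRODUCTION

We consider a decision maker who divides a sampling budget among several stochastic systems, fits a linear model by the LASSO (Tibshirani 1996), and selects the system with the largest fitted mean. The main theorem of Ahn, Shin, and Zheng (2024), henceforth ASZ, gives the exponential decay rate of the probability that this selection is false. ASZ present it as a consequence of a large deviations principle for the fitted means. Their paper prints no proof of either result, and we know of none elsewhere.

The obstacle to a proof is ties. A tie counts as a false selection, and the LASSO produces exact ties whenever it discards the features that distinguish two systems. The lower bound in a large deviations principle applies to the interior of the false-selection set, which contains only strict reversals. It can therefore miss the most likely way of making an error.

This paper makes three contributions. First, we show that the theorem is false as printed, so it cannot be proved at that generality. One counterexample uses a curved parameter set, and the other uses noise with an atom at the end of its support. Second, we prove the formula under two local conditions that exclude these defects. Both hold, for every allocation with positive entries and every regularization parameter, when the parameter set is a finite union of polytopes or a centered $\ell_r$-ball and the noise has no endpoint atoms. Neither condition can simply be deleted. Third, we show that the condition on the noise is unnecessary for almost every vector of expected payoffs.

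The proof rests on one observation. Suppose that some data produce a false selection. Lower the sample mean of the best system slightly and raise that of its rival, in a suitable ratio. Under our condition on the parameter set, all data near the new point also produce a false selection. The rest is Cramér's theorem on the real line. We need no large deviations principle for the estimator, no uniqueness or continuity of the fit, and no convexity of the parameter set.

The large deviations analysis of false selection goes back to Glynn and Juneja (2004), who treat sample means. Ahn and Shin (2020) treat generalized linear models, and Yavas and Tan (2024) bound the error probability of a two-phase LASSO-based procedure. The polyhedral geometry of the unconstrained LASSO is described by Tibshirani and Taylor (2012) and Sepehri and Harris (2015), although we do not use their results.

Several of our steps adapt known ideas. The first step of Lemma 1 is the usual proof that subdifferentials are monotone (Rockafellar 1970). Its polytope case is an elementary instance of the exposed-face argument of Burke and Moré (1994), and its ball case uses strict dual feasibility in the spirit of Wainwright (2009). The exponential moment estimate in the upper bound follows Dembo and Zeitouni (2009, Lemma 5.1.14).

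Section 2 sets up the problem, and Section 3 presents the examples. Section 4 states and proves the corrected theorem. Section 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

There are $K\ge2$ systems with feature vectors $\mathbf x_1,\dots,\mathbf x_K\in\mathbb R^d$. A sample of system $k$ in stage $t$ equals $\mu_k+\varepsilon_{k,t}$, where $\mu_k=\mathbf x_k^\top\theta_0$ and $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^d$. System 1 has the strictly largest mean. The noise terms are independent and have mean zero, and their law may depend on $k$ but not on $t$. Put
$$\varphi_k(s)=\log\mathsf E[e^{s\varepsilon_{k,t}}],\qquad \Lambda(\xi)=\sum_{k=1}^K\alpha_k\varphi_k(\xi^\top\mathbf x_k),$$
where the allocation $\alpha$ has positive entries that sum to one. A superscript $*$ on a function denotes its convex conjugate.

We assume throughout, as ASZ do, that $\mathbf X=(\mathbf x_1,\dots,\mathbf x_K)$ has full column rank and that $\Lambda$ is finite near the origin. The regularization parameter $\lambda\ge0$ is fixed and arbitrary.

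With budget $T$, a static policy takes a deterministic number $N_{k,T}$ of samples from system $k$. ASZ set $N_{k,T}=\alpha_kT$ and ignore rounding. We require only that $\mathbf a_T:=(N_{k,T}/T)_{k\le K}\to\alpha$. Let $\bar\varepsilon_T\in\mathbb R^K$ be the vector of the average noises of the systems.

### 2.2 LASSO Estimation

For an allocation $\mathbf a$ and $\mathbf v\in\mathbb R^K$, define
$$Q_{\mathbf a,\mathbf v}(\theta)=\sum_{k=1}^K a_k\Big\{\tfrac12(\mathbf x_k^\top\theta)^2-v_k\,\mathbf x_k^\top\theta\Big\}+\lambda\|\theta\|_1,\qquad S(\mathbf a,\mathbf v)=\operatorname*{argmin}_{\theta\in\Theta}Q_{\mathbf a,\mathbf v}(\theta).$$
The LASSO criterion is $1/(2T)$ times the residual sum of squares, plus $\lambda\|\theta\|_1$. It differs from $Q_{\mathbf a_T,\mu+\bar\varepsilon_T}$ by a term that does not involve $\theta$. The estimator $\hat\theta_T$ is any measurable choice from $S(\mathbf a_T,\mu+\bar\varepsilon_T)$.

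Since $\Theta$ is compact and $Q$ is jointly continuous, the following holds.

**(C)** If $(\mathbf a^n,\mathbf v^n)\to(\mathbf a,\mathbf v)$ and $\theta^n\in S(\mathbf a^n,\mathbf v^n)$, then a subsequence of $(\theta^n)$ converges to a point of $S(\mathbf a,\mathbf v)$.

### 2.3 Main Problem

Let $Y_{\rm FS}=\{\mathbf y\in\mathbb R^K:y_1\le y_k\text{ for some }k\ge2\}$ and $\Theta_{\rm FS}=\{\theta\in\Theta:\mathbf X^\top\theta\in Y_{\rm FS}\}$. The event of false selection is $\mathrm{FS}_T=\{\hat\theta_T\in\Theta_{\rm FS}\}$. ASZ define
$$\Theta(\mathbf z)=\operatorname*{argmin}_{\theta\in\Theta}\Big\{\tfrac12\sum_{k}\alpha_k\big((\theta_0-\theta)^\top\mathbf x_k\big)^2+\mathbf z^\top(\theta_0-\theta)+\lambda\|\theta\|_1\Big\},$$
$$I(\mathbf y)=\inf\{\Lambda^*(\mathbf z):\mathbf y\in\mathbf X^\top\Theta(\mathbf z)\},\qquad \gamma=\inf_{\mathbf y\in Y_{\rm FS}}I(\mathbf y).$$
Their Theorem 1 asserts that
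$$\lim_{T\to\infty}\frac1T\log\mathsf P(\mathrm{FS}_T)=-\gamma.\tag{1}$$

We first rewrite $\gamma$ in terms of the average noises. If $\mathbf z$ is outside the span of the features, then $\Lambda^*(\mathbf z)=\infty$, as one sees by taking $\xi$ orthogonal to that span. Otherwise $\mathbf z=\sum_k\alpha_k\eta_k\mathbf x_k$ for some $\eta\in\mathbb R^K$, and expanding the square gives $\Theta(\mathbf z)=S(\alpha,\mu+\eta)$. Since $\mathbf X^\top$ maps onto $\mathbb R^K$, the supremum defining $\Lambda^*(\mathbf z)$ splits into $K$ scalar suprema:
$$\Lambda^*(\mathbf z)=J(\eta):=\sum_{k=1}^K\alpha_k\varphi_k^*(\eta_k).$$
Consequently,
$$\gamma=\inf\{J(\eta):S(\alpha,\mu+\eta)\cap\Theta_{\rm FS}\neq\emptyset\}.\tag{2}$$

Each $\varphi_k$ is nonnegative by Jensen's inequality, so the assumptions on $\Lambda$ and $\mathbf X$ make each $\varphi_k$ finite near zero. Hence $\varphi_k^*(x)\ge\delta|x|-\max\{\varphi_k(\delta),\varphi_k(-\delta)\}$ with a finite maximum for small $\delta>0$, and the lower semicontinuous function $J$ has compact sublevel sets. The feasible set in (2) is closed by (C). Thus the infimum is attained whenever $\gamma<\infty$, and in that case we call any minimizer a *dominating point*.

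## 3 IMPACT OF TIES

In the following examples, $K=2$, $\alpha=(1/2,1/2)$, and $d\ge3$ is arbitrary. All the assumptions of ASZ hold. The first example shows why a large deviations principle for the fitted means does not by itself yield (1).

**Example 1** Let $\mathbf x_1,\mathbf x_2$ be the first two unit vectors, $\Theta=[-10,10]^d$, $\theta_0=(3,0,\dots,0)$, and $\lambda=1$. Let the noise be standard normal, so that $J(\eta)=\|\eta\|_2^2/4$. At allocation $\alpha$, the fitted means are $h(v_1)$ and $h(v_2)$, where $h$ is soft thresholding at level 2 followed by truncation to $[-10,10]$. The data $\mathbf v=(2,0)$ give a tie, so $\gamma\le1/4$. A strict reversal requires $v_1<v_2$, so the infimum of $I$ over the interior of $Y_{\rm FS}$ is at least $9/8$.

Formula (1) is nevertheless correct in Example 1, by Corollary 1 below. It fails in the next two examples, and it does so for every $\lambda\ge0$. Excluding a null set of values of $\lambda$, as ASZ do in their Lemma 1, therefore does not rescue it.

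**Example 2** (Curved parameter set) Keep the features and noise of Example 1. Let $\theta_0=(3,1,0,\dots,0)$, and let $\Theta$ be the closed Euclidean ball with center $\theta_0$ and radius $\sqrt2$. Then $\Theta_{\rm FS}$ is the single point $(2,2,0,\dots,0)$, at which the outer normal is $(-1,1,0,\dots,0)$. This point belongs to $S(\mathbf a,\mathbf v)$ if and only if
$$a_1(v_1-2)=\lambda-t,\qquad a_2(v_2-2)=\lambda+t\qquad\text{for some }t\ge0.$$
The normal sample means fall on this ray with probability zero, so $\mathsf P(\mathrm{FS}_T)=0$ once both systems have been sampled. However, (2) gives
$$\gamma=\min_{t\ge0}\tfrac14\big\{(2\lambda-1-2t)^2+(2\lambda+1+2t)^2\big\}=2\lambda^2+\tfrac12<\infty.$$

**Example 3** (Endpoint atom) Let $\Theta$ be the probability simplex in $\mathbb R^d$, on which the penalty is constant. Take
$$\mathbf x_1=(0,2,\dots,2),\qquad \mathbf x_2=(0,1,-1,0,\dots,0),\qquad \theta_0=(\tfrac12,\tfrac14,\tfrac14,0,\dots,0),$$
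so that $\mu=(1,0)$. Let $\varepsilon_{1,t}=\pm1$ with equal probabilities, and let $\varepsilon_{2,t}$ be standard normal. The set $\Theta_{\rm FS}$ is the single vertex $(1,0,\dots,0)$, which belongs to $S(\mathbf a,\mathbf v)$ if and only if $2a_1v_1+a_2|v_2|\le0$.

The sample mean of system 1 is nonnegative. A false selection therefore requires the sample mean of system 2 to be exactly zero, and $\mathsf P(\mathrm{FS}_T)=0$ once both systems have been sampled. However, $\eta=(-1,0)$ is the only feasible point of (2) at which $J$ is finite, so $\gamma=\frac12\log2<\infty$.

## 4 MAIN RESULTS

We first prove a deterministic lemma that makes a false selection stable under perturbation of the data. We then state the corrected theorem and deduce it from the lemma.

### 4.1 Stability of False Selection

**Definition 1** A point $\theta\in\Theta$ is *regular* if, in some neighborhood of $\theta$, the set $\Theta$ coincides with a finite union of polytopes or with a ball $\{\theta':\|\theta'\|_r\le R\}$, where $1<r<\infty$ and $R>0$.

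Polytopes need not have full dimension. Every interior point of $\Theta$ is regular.

Let $G$ be the set of $\mathbf u\in\mathbb R^K$ such that $S(\mathbf a,\mathbf v)\subset\Theta_{\rm FS}$ for all $(\mathbf a,\mathbf v)$ in a neighborhood of $(\alpha,\mathbf u)$. This set is open and does not depend on $\theta_0$. For $k\ge2$, put $\mathbf w_k=\mathbf e_k/\alpha_k-\mathbf e_1/\alpha_1$, where $\mathbf e_1,\dots,\mathbf e_K$ are the unit vectors of $\mathbb R^K$.

**Lemma 1** Fix $k\ge2$ and $\mathbf v\in\mathbb R^K$, and let $\mathbf b=\mathbf x_k-\mathbf x_1$. Suppose that some $\theta^*\in S(\alpha,\mathbf v)$ satisfies $\mathbf b^\top\theta^*\ge0$, and that every $\theta\in S(\alpha,\mathbf v)$ with $\mathbf b^\top\theta=0$ is regular. Then $\mathbf v+s\mathbf w_k\in G$ for every $s>0$.

*Proof.* Put $\mathbf u=\mathbf v+s\mathbf w_k$. The direction $\mathbf w_k$ is chosen so that $Q_{\alpha,\mathbf v}(\theta)=Q_{\alpha,\mathbf u}(\theta)+s\,\mathbf b^\top\theta$ for all $\theta$. If $\theta\in S(\alpha,\mathbf u)$ and $\mathbf b^\top\theta\le0$, then
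$$Q_{\alpha,\mathbf v}(\theta)=Q_{\alpha,\mathbf u}(\theta)+s\,\mathbf b^\top\theta\le Q_{\alpha,\mathbf u}(\theta^*)+s\,\mathbf b^\top\theta^*=Q_{\alpha,\mathbf v}(\theta^*).$$
Equality must hold because $\theta^*$ is optimal. Thus
$$\theta\in S(\alpha,\mathbf u),\ \ \mathbf b^\top\theta\le0\quad\Longrightarrow\quad\theta\in S(\alpha,\mathbf v),\ \ \mathbf b^\top\theta=0.\tag{3}$$

Suppose that $\mathbf u\notin G$. Then there are $(\mathbf a^n,\mathbf u^n)\to(\alpha,\mathbf u)$ and $\theta^n\in S(\mathbf a^n,\mathbf u^n)$ with $\mathbf b^\top\theta^n<0$. We pass to subsequences freely. By (C), $\theta^n\to\theta\in S(\alpha,\mathbf u)$. By (3), $\theta$ also minimizes $Q_{\alpha,\mathbf v}$ over $\Theta$ and satisfies $\mathbf b^\top\theta=0$, so it is regular.

Let $\mathbf g^n$ be the gradient at $\theta^n$ of the quadratic part of $Q_{\mathbf a^n,\mathbf u^n}$. Its limit $\mathbf g$ is the gradient at $\theta$ of the quadratic part of $Q_{\alpha,\mathbf u}$. The corresponding gradient for $Q_{\alpha,\mathbf v}$ is $\mathbf g+s\mathbf b$.

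*Case 1: near $\theta$, the set $\Theta$ is a finite union of polytopes.* Intersect these polytopes with a small cube around $\theta$ and with the closed orthants. We may then assume that all $\theta^n$, and hence $\theta$, lie in one polytope $P\subset\Theta$ on which the $\ell_1$-norm is a linear function $\theta'\mapsto\sigma^\top\theta'$.

By first-order optimality, $\theta^n$ minimizes the linear function $\theta'\mapsto(\mathbf g^n+\lambda\sigma)^\top\theta'$ over $P$. It is therefore a convex combination of minimizing vertices. Since $\mathbf b^\top\theta^n<0$, one of these vertices, say $\mathbf p$, has $\mathbf b^\top\mathbf p<0$. We may take $\mathbf p$ to be the same for all $n$. Letting $n\to\infty$ in $(\mathbf g^n+\lambda\sigma)^\top(\mathbf p-\theta^n)=0$ gives
$$(\mathbf g+s\mathbf b+\lambda\sigma)^\top(\mathbf p-\theta)=s\,\mathbf b^\top\mathbf p<0.$$
So $Q_{\alpha,\mathbf v}$ decreases as we move from $\theta$ toward $\mathbf p$, which is a contradiction.

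*Case 2: near $\theta$, the set $\Theta$ is the ball of Definition 1.* By Case 1, we may assume that $\|\theta\|_r=R$. Put $\nu_j=\operatorname{sgn}(\theta_j)|\theta_j|^{r-1}$. The Karush–Kuhn–Tucker conditions for the two problems that $\theta$ solves are
$$\mathbf g+\lambda\zeta+\rho\nu=0,\qquad \mathbf g+s\mathbf b+\lambda\zeta'+\rho'\nu=0,\tag{4}$$
where $\rho,\rho'\ge0$ and $\zeta,\zeta'$ are subgradients of the $\ell_1$-norm at $\theta$. Subtract these equations and take the inner product with $\theta$. Since $\mathbf b^\top\theta=0$, $\zeta^\top\theta=\zeta'^\top\theta$, and $\nu^\top\theta=R^r$, we get $\rho=\rho'$. Hence $s\mathbf b=\lambda(\zeta-\zeta')$.

Choose a coordinate $j$, the same for all $n$, with $b_j\theta^n_j<0$. By symmetry, suppose that $b_j>0>\theta_j^n$. Then $\zeta_j\ne\zeta_j'$, so $\theta_j=\nu_j=0$. The second equation in (4) now gives $g_j\le\lambda-sb_j<\lambda$. But for large $n$, the same optimality conditions at $\theta^n$ give $g^n_j\ge\lambda$, because $\theta^n_j<0$. This contradicts $\mathbf g^n\to\mathbf g$. ∎

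### 4.2 Decay Rate of the Probability of False Selection

Let $m_k^-\le m_k^+$ be the possibly infinite endpoints of the support of $\varepsilon_{k,t}$. We consider two conditions on a dominating point $\eta$.

**(A)** Every $\theta\in S(\alpha,\mu+\eta)$ with $\mathbf x_1^\top\theta=\mathbf x_k^\top\theta$ for some $k\ge2$ is regular.

**(B)** $\eta_1>m_1^-$, and $\eta_k<m_k^+$ for all $k\ge2$.

Example 2 violates only (A), and Example 3 violates only (B). Condition (A) holds for any compact $\Theta$ if the solutions at the dominating point lie in the interior of $\Theta$.

**Theorem 1** Under the assumptions of Section 2.1, the following hold for every $\lambda\ge0$ and every measurable choice of the LASSO estimator.

(i) $\limsup_{T\to\infty}T^{-1}\log\mathsf P(\mathrm{FS}_T)\le-\gamma$. In particular, (1) holds if $\gamma=\infty$.

(ii) If some dominating point satisfies (A) and (B), then (1) holds.

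(iii) There is a Lebesgue-null set $\mathcal N\subset\mathbb R^K$, depending only on $\Theta$, $\mathbf X$, $\alpha$, $\lambda$, and the noise laws, such that (B) can be omitted from (ii) whenever $\mu\notin\mathcal N$.

The only large deviations result we use is Cramér's theorem on the real line, including Chernoff's bound (Dembo and Zeitouni 2009, Theorem 2.2.3 and its proof). If $M_n$ is the average of $n$ i.i.d. mean-zero variables with cumulant generating function $\varphi$, then
$$\mathsf P(M_n\ge x)\le e^{-n\varphi^*(x)},\qquad \mathsf P(M_n\le -x)\le e^{-n\varphi^*(-x)}\qquad(x\ge0),\tag{5}$$
$$\liminf_{n\to\infty}\frac1n\log\mathsf P(|M_n-x|<\delta)\ge-\varphi^*(x)\qquad(x\in\mathbb R,\ \delta>0).\tag{6}$$

*Proof of (i).* There is nothing to prove if $\gamma=0$, so fix $0<c<\gamma$ and $0<\beta<1$. For large $T$, the event $\mathrm{FS}_T$ implies $J(\bar\varepsilon_T)>c$. Otherwise, (C) and the compactness of $\{J\le c\}$ would produce a feasible point of (2) with $J\le c$.

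Let $W_k=N_{k,T}\,\varphi_k^*(\bar\varepsilon_{k,T})$. The function $\varphi_k^*$ is convex and has its minimum value zero at the origin. For $t>0$, the event $\{W_k\ge t\}$ therefore places $\bar\varepsilon_{k,T}$ in one of two half-lines. By (5), with a monotone limit if a half-line is open, $\mathsf P(W_k\ge t)\le2e^{-t}$. Integrating gives $\mathsf E[e^{\beta W_k}]\le2/(1-\beta)$.

For large $T$ we also have $N_{k,T}\ge\beta\alpha_kT$ for all $k$. Independence and Markov's inequality then yield
$$\mathsf P(\mathrm{FS}_T)\le\mathsf P\Big(\sum_kW_k\ge\beta cT\Big)\le\Big(\frac2{1-\beta}\Big)^Ke^{-\beta^2cT}.$$
Take logarithms, divide by $T$, and let $T\to\infty$. Then let $\beta\uparrow1$ and $c\uparrow\gamma$. ∎

*Proof of (ii).* If $\mu+\eta'\in G$, there is a $\delta>0$ such that, for large $T$, a false selection occurs whenever $|\bar\varepsilon_{k,T}-\eta'_k|<\delta$ for all $k$. By independence and (6),
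$$\liminf_{T\to\infty}\frac1T\log\mathsf P(\mathrm{FS}_T)\ge-J(\eta')\qquad\text{whenever }\mu+\eta'\in G.\tag{7}$$
Let $\eta$ be a dominating point satisfying (A). Lemma 1 provides a $k\ge2$ such that
$$\mu+\eta+s\mathbf w_k\in G\qquad\text{for all }s>0.\tag{8}$$

Under (B), $\varphi_k^*$ is finite at some point $x>\eta_k$. Indeed, if $\eta_k<0$, take $x=0$. Otherwise take $x\in(\eta_k,m_k^+)$, for which (5) with $n=1$ gives $\varphi_k^*(x)\le-\log\mathsf P(\varepsilon_{k,t}\ge x)<\infty$. Likewise, $\varphi_1^*$ is finite at some point below $\eta_1$.

Convexity now gives $\limsup_{s\downarrow0}J(\eta+s\mathbf w_k)\le J(\eta)=\gamma$. Apply (7) with $\eta'=\eta+s\mathbf w_k$, let $s\downarrow0$, and combine the result with (i). ∎

*Proof of (iii).* For $c>0$, let $O_c=\bigcup_{J(\eta')<c}(G-\eta')$, which is open. Define
$$E_{k,c}=\{\mathbf m\notin O_c:\ \mathbf m+s\mathbf w_k\in O_c\text{ for all }s>0\}.$$
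This set is Borel, because for each $n$ the condition "$\mathbf m+s\mathbf w_k\in O_c$ for all $s\in[1/n,n]$" defines an open set. It meets each line parallel to $\mathbf w_k$ at most once, so it is null by Fubini's theorem. Let $\mathcal N$ be the union of the sets $E_{k,c}$ over $k\ge2$ and rational $c>0$.

Suppose that $\mu\notin\mathcal N$ and that (A) holds, and take a rational $c>\gamma$. By (8), $\mu+s\mathbf w_k\in O_c$ for all $s>0$. Since $\mu\notin E_{k,c}$, it follows that $\mu\in O_c$. The lower limit in (7) is therefore at least $-c$. Let $c\downarrow\gamma$ and use (i). ∎

The next result gives hypotheses that can be checked without finding a dominating point.

**Corollary 1** In addition to the assumptions of Section 2.1, suppose that $\Theta$ is a finite union of polytopes or an $\ell_r$-ball centered at the origin, with $1\le r\le\infty$. Fix any $\lambda\ge0$.

(a) If $\varepsilon_{1,t}$ has no atom at $m_1^-$ and $\varepsilon_{k,t}$ has no atom at $m_k^+$ for $k\ge2$, then (1) holds for every $\theta_0$. This includes all continuous noise and all noise that is unbounded on both sides.

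(b) Without any condition on atoms, (1) holds whenever $\mu$ lies outside a Lebesgue-null subset of $\mathbb R^K$ that does not depend on $\theta_0$.

*Proof.* By Theorem 1(i), we may assume that $\gamma<\infty$. Every point of $\Theta$ is regular, so (A) holds, and (b) follows from Theorem 1(iii).

For (a), let $k\ge2$ and $x\ge m_k^+$. Then $\varepsilon_{k,t}<x$ almost surely, so
$$\varphi_k^*(x)\ge-\lim_{s\to\infty}\log\mathsf E\big[e^{s(\varepsilon_{k,t}-x)}\big]=\infty.$$
Similarly, $\varphi_1^*(x)=\infty$ for $x\le m_1^-$. Every dominating point therefore satisfies (B), and Theorem 1(ii) applies. ∎

**Remark 1** Compactness of $\Theta$ is used only for the existence of solutions and for (C). Corollary 1 therefore also holds for the unconstrained LASSO, with $\Theta=\mathbb R^d$. If $\lambda>0$, comparison with the origin shows that every $\theta\in S(\mathbf a,\mathbf v)$ satisfies $\lambda\|\theta\|_1\le\frac12\sum_ka_kv_k^2$, which gives (C). If $\lambda=0$, minimize over the span of the features instead. This leaves the fitted means unchanged and makes the solution unique and continuous in the data.

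## 5 CONCLUDING REMARKS

The rate formula of ASZ is not valid for all compact parameter sets and all light-tailed noise, although the corresponding upper bound is. We have proved the formula under the local conditions (A) and (B), and under (A) alone for almost every vector of expected payoffs. Both parts follow from Cramér's theorem and a single perturbation lemma. In particular, for any parameter set in Corollary 1, the formula is justified for the normal noise on which ASZ base their choice of the regularization parameter.

Conditions (A) and (B) are sufficient, and Examples 2 and 3 show that neither can be removed. We do not claim that they are necessary in each instance. It remains open to characterize the compact sets for which (1) holds, and to determine the decay rate in the exceptional cases caused by endpoint atoms.
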